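# Dynamic Event-Triggered Control of Discrete-Time Rational Systems with Logarithmically Many Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many transmissions are needed to stabilize a discrete-time rational system of order $n$ through a zero-order hold, when the model is exact and the state is measured. A recent co-design condition based on difference-algebraic representations certifies stability and a region of attraction, but does not bound the number of transmissions. Under a weaker hypothesis, we design a state feedback that switches to a polynomial of degree at most $d$ near the origin, together with a dynamic triggering mechanism that makes at most $n+1$ transmissions per event. The design keeps the certified region, converges exponentially, and generates at most $\log(1+k)/\log(1+\beta d)+C$ events up to time $k$. Here $\beta>0$ does not depend on $d$, and $C$ does not depend on $k$ or on the initial condition. If the input matrix has full column rank, the hypothesis is also necessary for uniform exponential stabilization within the domain of the model. For a third-order plant, we prove a lower bound of the same order for every triggering rule and every static law that is rational near the origin, provided that they stabilize exponentially. An example shows a strictly larger region of attraction.

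## 1. Introduction

In event-triggered control (ETC), a measurement is sent over the network only when an event-triggering mechanism (ETM) asks for it. A design is therefore judged by the set of states that it stabilizes and by the number $N(k)$ of transmissions that it makes up to time $k$.

Dynamic ETMs postpone transmissions by storing unused Lyapunov decrease in an internal variable (Girard, 2015; Hu et al., 2016). In discrete time, guarantees on the actual savings are less common than guarantees of stability. Zhang et al. (2022) give conditions under which the updates of a nonlinear system are at least two steps apart. For linear systems, Gleizer et al. (2021) nearly maximize the average inter-sample time. Such guarantees bound $N(k)$ by a multiple of $k$. Further savings are possible if the actuator runs a model or plays a buffered input sequence (Lunze and Lehmann, 2010; Demirel et al., 2017), but a zero-order hold (ZOH) can do neither.

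For rational plants, differential- and difference-algebraic representations (DARs) lead to design conditions in the form of linear matrix inequalities (LMIs). They have been used for continuous-time ETC (Moreira, 2018) and for discrete-time stabilization with nonquadratic Lyapunov functions (Reis, 2022). The closest work is Theorem 1 of Casas et al. (2026), which co-designs a gain-scheduled law and a dynamic ETM in discrete time. It ensures asymptotic stability with an ellipsoidal estimate of the region of attraction. The transmissions are assessed by simulation, and their number can grow linearly (Remark 1).

Our design borrows an idea from the control of chaos, which is to place the state on the stable manifold of the uncontrolled plant (Ott et al., 1990; Romeiras et al., 1992), or on a nonlinear approximation of it (Yagasaki and Uozumi, 1998). Alternating short actions with idle periods also appears in intermittent and pulse control (Asai et al., 2009; Baumann et al., 2019). If the manifold can be reached exactly, as for linear plants, finitely many transmissions suffice. However, the stable manifold of a rational plant can be transcendental. To our knowledge, the communication cost of approximating it with a rational law has not been determined.

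The contributions are: (I) a co-design that keeps the region of any exponential Lyapunov certificate and, for the exact model, guarantees $N(k)=O(\log k)$ with an explicit coefficient; (II) a proof that a principal submatrix of the condition of Casas et al. (2026) already provides such a certificate, and that a certificate is necessary when the input matrix has full column rank; (III) a plant for which the order of the bound, in both $k$ and the degree of the law, is optimal among exponentially stabilizing static laws that are rational near the origin.

Section 2 states the problem. Section 3 contains the design and the lower bound. Section 4 treats the example of Casas et al. (2026), and Section 5 concludes.

**Notation.** $|\cdot|$ is the Euclidean norm, $\rho(M)$ is the spectral radius, $\operatorname{He}(M)=M+M^\top$, and $\ast$ marks a block given by symmetry. $G^i$ is the $i$-th iterate of a map $G$. Logarithms are natural. The letter $C$ denotes positive constants that may change from line to line.

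## 2. Problem formulation

Consider the plant
$$x_{k+1}=F(x_k,u_k):=f(x_k)+g(x_k)u_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $f(0)=0$. The functions $f$ and $g$ are rational and have no poles on a compact polytope $\mathcal D_x=\{x: b_j^\top x\le1\ \text{for all } j\}$. Let $A=Df(0)$ and $B=g(0)$. A DAR of (1) is
$$\begin{aligned}F(x,u)&=A_1(x)x+A_2(x)\pi+A_3(x)u,\\ 0&=\Omega_1(x)x+\Omega_2(x)\pi+\Omega_3(x)u,\end{aligned}\tag{2}$$
where the matrices are affine in $x$ and $\Omega_2(x)$ is invertible on $\mathcal D_x$.

The state is transmitted at instants $0=k_0<k_1<\cdots$, and a static law $\kappa$ acts through a ZOH:
$$u_k=\kappa(x_{k_j}),\qquad k_j\le k<k_{j+1}. \tag{3}$$
We set $k_{j+1}=\infty$ if $k_j$ is the last transmission, and $N(k)=\#\{j:k_j\le k\}$.

The design starts from the following hypothesis, which involves no triggering rule and no continuity requirement.

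**Assumption 1.** There is a function $V:\mathbb R^n\to[0,\infty]$ such that $\mathcal V=\{x:V(x)\le1\}$ is a neighborhood of the origin contained in $\mathcal D_x$. There are also a law $\bar\kappa:\mathcal V\to\mathbb R^m$ and constants $\bar c>0$, $\bar\mu\in(0,1)$ such that, for all $x\in\mathcal V$,
$$|x|^2+|\bar\kappa(x)|^2\le\bar cV(x),\qquad V(x)\le\bar c|x|^2,\qquad V(F(x,\bar\kappa(x)))\le\bar\mu V(x). \tag{4}$$

Let $\eta$ denote the internal variable of the ETM. For $\eta_0\in[0,1)$, define
$$\mathcal R_0=\{x:V(x)\le1-\eta_0\},\qquad \mathcal R=\{(x,\eta):\eta\ge0,\ V(x)+\eta\le1\}.$$

Theorem 1 of Casas et al. (2026) imposes $b_j^\top Xb_j\le1$ and vertex LMIs that serve to make a $7\times7$ block matrix $\Phi(x)$ negative definite on $\mathcal D_x$. With $V(x)=x^\top X^{-1}x$, it concludes that the origin is asymptotically stable and that trajectories from $\mathcal R_0$ converge to it within $\mathcal R$. Corollary 1 below shows that this condition implies Assumption 1 with the same $V$.

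**Remark 1.** That theorem allows designs with linearly many transmissions, and changing the ETM alone does not repair them. For $x_{k+1}=3x_k+u_k$ and $\kappa(x)=-5x/2$, its LMIs hold with a dummy equation $0=-\pi$ and large weights $\tilde Q$. Holding the input for $\tau\ge1$ steps multiplies the state by $(5-3^\tau)/4$, whose modulus is at least $1/2$. Hence $|x_k|\ge2^{-N(k)}|x_0|$. Exponential convergence, which the strict LMIs imply, then forces $\liminf N(k)/k>0$ for $x_0\ne0$.

The problem is to design $\kappa$ and a dynamic ETM that keep $\mathcal R_0$ and $\mathcal R$, give exponential convergence, and make $N(k)$ grow as slowly as possible.

## 3. Main results

We first construct a local control law and the ETM. We then state the co-design theorem and prove the lower bound. In Sections 3.1 and 3.2, Assumption 1 holds and $\mu\in(\bar\mu,1)$ is fixed.

### 3.1 Local control law

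Choose linear coordinates $x=(s,y)$ in which $A=\operatorname{diag}(A_s,A_u)$, where $\rho(A_s)<\sqrt\mu$ and all eigenvalues of $A_u$ have modulus at least $\sqrt\mu$. Either block may be empty. Let $B_u$ be the $y$-block of $B$.

**Lemma 1.** *The pair $(A_u,B_u)$ is controllable.*

**Proof.** Otherwise, the Hautus test gives a complex row vector $w\ne0$ with $wA=\alpha w$, $wB=0$ and $|\alpha|\ge\sqrt\mu$. Take $x_0\in\mathcal V$ and $u_k=\bar\kappa(x_k)$. By (4), $|x_k|^2+|u_k|^2\le\bar c^2\bar\mu^k|x_0|^2$. Thus $wx_{k+1}=\alpha wx_k+r_k$ with $|r_k|\le C\bar\mu^k|x_0|^2$, and $\alpha^{-k}wx_k\to0$. It follows that
$$wx_0=-\sum_{k\ge0}\alpha^{-k-1}r_k=O(|x_0|^2)$$
for all small $x_0$. This forces $w=0$, a contradiction. ∎

Let $\nu\le n$ be the least integer such that $[B_u\ \ A_uB_u\ \cdots\ A_u^{\nu-1}B_u]$ has full row rank, with $\nu=0$ if $A_u$ is empty. The next lemma gives a law that reaches an almost invariant manifold $\{z=0\}$ in $\nu$ steps, up to a small error, and almost vanishes there.

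**Lemma 2.** *For every integer $d\ge1$ there are polynomial maps $\kappa_d(x)$ and $z(x)=y-h(s)$ of degree at most $d$, with $\kappa_d(0)=0$ and $h(s)=O(|s|^2)$, that have the following properties. With $K_*=D\kappa_d(0)$ and $G(x)=F(x,\kappa_d(x))$, one has $\rho(A+BK_*)<\sqrt\mu$ and, near $(x,u)=(0,0)$,*
$$|z(F(x,u))-A_uz(x)|\le C\big(|x||z(x)|+|u|+|x|^{d+1}\big), \tag{5}$$
$$|\kappa_d(x)|\le C\big(|z(x)|+|x|^{d+1}\big), \tag{6}$$
$$|z(G^\nu(x))|\le C|x|^{d+1}. \tag{7}$$

**Proof.** All maps and sets are considered near the origin.

*Step 1: the manifold.* We use the classical power-series construction (see Cabré et al., 2003). Write $f=(f_s,f_y)$ and $h=h_2+\dots+h_d$, with $h_i$ homogeneous of degree $i$. Let
$$r(s)=f_y(s,h(s))-h\big(f_s(s,h(s))\big).$$
This function has no constant or linear part. Its part of degree $i\le d$ is $A_uh_i(s)-h_i(A_ss)$ plus terms determined by $f$ and $h_2,\dots,h_{i-1}$.

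The operators $h_i\mapsto A_uh_i$ and $h_i\mapsto h_i\circ A_s$ commute. The eigenvalues of the first have modulus at least $\sqrt\mu$, and those of the second have modulus at most $\rho(A_s)^i<\sqrt\mu$. Their difference is therefore invertible, and the $h_i$ can be chosen successively so that $r(s)=O(|s|^{d+1})$.

Set $\tilde F(x,u)=F(x,u)-(0,r(s))$, which also has linearization $(A,B)$. In the coordinates $(s,z,u)$, the smooth function $z\circ\tilde F$ vanishes for $z=0$, $u=0$. Its derivative in $z$ at the origin is $A_u$. Since $z\circ F=z\circ\tilde F+r$, (5) follows.

*Step 2: reaching the manifold.* Let
$$S_i=\{(s,y):A_u^iy\in\operatorname{Im}[B_u\ \cdots\ A_u^{i-1}B_u]\}.$$
Then $S_0=\{y=0\}\subset S_i$, $S_{i+1}=\{x:Ax\in S_i+\operatorname{Im}B\}$ and $S_\nu=\mathbb R^n$.

For $i=0,\dots,\nu$, we construct smooth maps $\phi_i,\psi_i$ that vanish at the origin, and sets $M_i=\{\phi_i=0\}$, such that:

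- (a) $\Lambda_i=D\phi_i(0)$ is surjective and has kernel $S_i$;
- (b) $M_0\subset\dots\subset M_i$, and $\psi_i=0$ on $M_0$;
- (c) $\tilde F(x,\psi_i(x))\in M_{\max\{l-1,0\}}$ whenever $x\in M_l$ and $l\le i$.

By Step 1, we can start with $\phi_0=z$ and $\psi_0=0$. Given $\phi_i$ and $\psi_i$, choose $E$ so that $\Lambda_iBE$ is injective and has the same range as $\Lambda_iB$. Let $J_1$ be a left inverse of $\Lambda_iBE$, and let $J_2$ have full row rank and kernel $\operatorname{Im}\Lambda_iB$. Then $\ker J_1\cap\ker J_2=\{0\}$.

By the implicit function theorem, the equation
$$J_1\phi_i\big(\tilde F(x,\psi_i(x)+Ev)\big)=0$$
has a unique small solution $v=v(x)$, which is smooth. Define
$$\psi_{i+1}=\psi_i+Ev,\qquad \phi_{i+1}(x)=J_2\phi_i\big(\tilde F(x,\psi_{i+1}(x))\big).$$
Then $x\in M_{i+1}$ if and only if $\tilde F(x,\psi_{i+1}(x))\in M_i$. For $x\in M_i$, properties (b), (c) and uniqueness give $v(x)=0$. Thus $\psi_{i+1}=\psi_i$ on $M_i$ and $M_i\subset M_{i+1}$, which proves (b) and (c) for $i+1$.

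Moreover, $\Lambda_{i+1}=J_2\Lambda_iA$ has kernel $S_{i+1}$. It is surjective because invertibility of $A_u$ gives $\operatorname{Im}A+S_i=\mathbb R^n$. This proves (a) for $i+1$.

*Step 3: truncation.* By (a), $\phi_\nu$ has no components, so $M_\nu$ is a full neighborhood of the origin. Hence $\tilde G(x)=\tilde F(x,\psi_\nu(x))$ satisfies $z\circ\tilde G^\nu=0$.

Let $\kappa_d$ be the Taylor polynomial of degree $d$ of $\psi_\nu$. By (b), $|\psi_\nu|\le C|z|$, which gives (6). The maps $G$ and $\tilde G$ are smooth, fix the origin, and differ by $O(|x|^{d+1})$. The same is then true of their $\nu$-th iterates, which gives (7).

Finally, $K_*$ vanishes on $S_0$ by (b), and $(A+BK_*)^\nu$ maps $\mathbb R^n$ into $S_0$. Every nonzero eigenvalue of $A+BK_*$ is therefore an eigenvalue of $A_s$. ∎

Choose $P_*>0$ with
$$(A+BK_*)^\top P_*(A+BK_*)<\mu P_*, \tag{8}$$
and let $V_*(x)=x^\top P_*x$. Choose $c\in(0,1]$ so that $\mathcal E=\{x:V_*(x)\le c\}$ satisfies
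$$\mathcal E\subset\mathcal V,\qquad V\le V_*\ \text{ and }\ V_*\circ G\le\mu V_*\ \text{ on }\mathcal E. \tag{9}$$
This is always possible: scale $P_*$ so that $P_*\ge\bar cI$, and then take $c$ small.

The control law has the dual-mode form familiar from predictive control (Michalska and Mayne, 1993):
$$\kappa(x)=\begin{cases}\kappa_d(x),&x\in\mathcal E,\\ \bar\kappa(x),&x\in\mathcal V\setminus\mathcal E.\end{cases} \tag{10}$$

### 3.2 Dynamic ETM

Let $\lambda\in(0,1)$ and $\theta\ge1/(1-\lambda)$. Let $k_*$ be the first instant at which $x_k\in\mathcal E$. Put $(U_k,\nu_k)=(V,0)$ for $k<k_*$ and $(U_k,\nu_k)=(V_*,\nu)$ for $k\ge k_*$. The trigger function is
$$\Gamma_k(u)=\mu U_k(x_k)-U_k(F(x_k,u)). \tag{11}$$
Events occur at $t_0=0$ and at
$$t_{i+1}=\min\{k>t_i+\nu_{t_i}:\ k=k_*\ \text{ or }\ \eta_k+\theta\Gamma_k(u_{k-1})<0\}. \tag{12}$$
An event at $t$ causes transmissions at $t,t+1,\dots,t+\nu_t$, and there are no other transmissions. The internal variable obeys
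$$\eta_{k+1}=(1-\lambda)\eta_k+\Gamma_k(u_k), \tag{13}$$
except that $\eta_{k_*}$ is reset to zero.

The test in (12) and the filter (13) are those of Girard (2015) and Casas et al. (2026). Triggering on a predicted or prescribed Lyapunov decrease, as in (11), follows Heemels et al. (2013) and Ong and Cortés (2024). The added feature is the burst of $\nu+1$ transmissions inside $\mathcal E$. The first $\nu$ make $z$ very small, and the last one loads a very small input into the ZOH.

Define
$$W_k=U_k(x_k)+\eta_k,\qquad \gamma=\sqrt{\max\{\mu,1-\lambda\}},\qquad\gamma_0=\sqrt{\min\{\mu,1-\lambda\}}.$$

**Lemma 3.** *Let $\eta_0\in[0,1)$ and $x_0\in\mathcal R_0$. The closed loop (1), (3), (10)–(13) is well defined, $(x_k,\eta_k)\in\mathcal R$ for all $k$, and $x_k\in\mathcal E$ for all $k\ge k_*$. With $C$ independent of the initial condition,*
$$k_*\le C,\qquad W_k\le C\gamma^{2k}(V(x_0)+\eta_0)\quad(k\ge0), \tag{14}$$
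$$\gamma_0^2W_k\le W_{k+1}\le\gamma^2W_k\quad(k\ge k_*). \tag{15}$$

**Proof.** We show by induction that $\eta_k\ge0$, that $W_k\le1$ for $k<k_*$, and that $W_k\le c$ for $k\ge k_*$. This holds at $k=0$. Because of the reset, it also holds at $k=k_*$.

Suppose that it holds at $k$. Then $x_k\in\mathcal V\setminus\mathcal E$ if $k<k_*$, and $x_k\in\mathcal E$ otherwise. If there is a transmission at $k$, then $\Gamma_k(u_k)\ge0$ by (4) or (9). If there is none, then $u_k=u_{k-1}$ and (12) gives
$$\Gamma_k(u_k)\ge-\eta_k/\theta\ge-(1-\lambda)\eta_k.$$
In both cases, the right-hand side $\eta'$ of (13) is finite and nonnegative, and
$$U_k(x_{k+1})+\eta'=\mu U_k(x_k)+(1-\lambda)\eta_k\in[\gamma_0^2W_k,\ \gamma^2W_k].$$
The left-hand side equals $W_{k+1}$ unless $k+1=k_*$. This closes the induction and proves (15). Membership in $\mathcal R$ follows from (9).

The same identity gives $V(x_k)+\eta_k\le\gamma^{2k}(V(x_0)+\eta_0)$ for $k\le k_*$. Since $V_*\le\bar c\,\rho(P_*)V$ on $\mathcal V$, and $V_*(x_k)>c$ for $k<k_*$, both bounds in (14) follow. ∎

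### 3.3 Co-design condition

Let $N_e(k)=\#\{i:t_i\le k\}$ be the number of events up to time $k$.

**Theorem 1.** *Suppose that the plant (1) satisfies Assumption 1. Let $\mu\in(\bar\mu,1)$, $\lambda\in(0,1)$, $\theta\ge1/(1-\lambda)$ and $d\ge1$, and apply the law (3), (10) with the ETM (11)–(13). Fix $a>\max\{1,\rho(A)\}$ and set*
$$\beta=\frac{\log(1/\gamma)}{\log(a/\gamma)},\qquad\beta_0=\beta\,\frac{\log\gamma}{\log\gamma_0}.$$
*There is a constant $C$, which depends on the plant, on $a$ and on the design (including $d$), such that the following hold for all $\eta_0\in[0,1)$, $x_0\in\mathcal R_0$ and $k\ge0$.*

*(i) The trajectory stays in $\mathcal R\subset\mathcal D_x\times\mathbb R_{\ge0}$, and*
$$|x_k|^2+\eta_k\le C\gamma^{2k}(|x_0|^2+\eta_0).$$

*(ii) Consecutive events satisfy $t_{i+1}-t_i\ge\beta_0\,d\,t_i-C$.*

*(iii) The numbers of events and transmissions satisfy*
$$N_e(k)\le\frac{\log(1+k)}{\log(1+\beta d)}+C,\qquad N(k)\le(\nu+1)N_e(k). \tag{16}$$

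**Proof.** Statement (i) follows from Lemma 3, (4) and (9). If $x_{k_*}=0$, then $x$, $u$ and $\eta$ remain zero and no later event occurs, so (ii) and (iii) follow from $k_*\le C$.

Otherwise, $\omega_k=\sqrt{W_k}$ is positive and decreasing for $k\ge k_*$, by (15). Let $t<t'$ be consecutive events with $t\ge k^\sharp$, where $k^\sharp$ is a large integer. By (14), $k^\sharp$ can be chosen independently of the initial condition so that $k^\sharp\ge k_*$ and $\omega_t$ is as small as is needed below. Note that $|x_k|\le C\omega_t$ for all $k\ge t$.

*Step 1: the burst.* The state is transmitted at $t,\dots,t+\nu$, so $x_{t+\nu}=G^\nu(x_t)$. The input held from $t+\nu$ to $t'-1$ is $\hat u=\kappa_d(x_{t+\nu})$. By (7) and (6),
$$|z(x_{t+\nu})|+|\hat u|\le C\omega_t^{d+1}.$$

*Step 2: the idle period.* Choose a vector norm for which $\|A_u\|<a$. For $\omega_t$ small, (5) gives
$$\|z(x_{k+1})\|\le a\|z(x_k)\|+C\omega_t^{d+1},\qquad t+\nu\le k<t'.$$
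Since $a>1$, iteration yields $|z(x_{t'})|\le Ca^{t'-t}\omega_t^{d+1}$. By (6),
$$|\hat u-\kappa_d(x_{t'})|\le Ca^{t'-t}\omega_t^{d+1}. \tag{17}$$

*Step 3: the next event.* By (8), there is $\mu_1<\mu$ with $V_*\circ G\le\mu_1V_*$ near the origin. Fix $\mu_2\in(\mu_1,\mu)$. Since $F(x,\hat u)=G(x)+g(x)(\hat u-\kappa_d(x))$, Young's inequality gives
$$V_*(F(x_{t'},\hat u))\le\mu_2V_*(x_{t'})+C|\hat u-\kappa_d(x_{t'})|^2.$$
The event at $t'$ means that the left-hand side exceeds $\mu V_*(x_{t'})+\eta_{t'}/\theta$. Therefore
$$\min\{\mu-\mu_2,\,1/\theta\}\,W_{t'}\le C|\hat u-\kappa_d(x_{t'})|^2.$$
Together with (17), this gives a constant $b\ge0$ such that
$$\omega_{t'}\le e^b\,a^{t'-t}\,\omega_t^{d+1}. \tag{18}$$

*Step 4: counting.* Put $\ell_k=-\log\omega_k$. By (15),
$$\log(1/\gamma)\le\ell_{k+1}-\ell_k\le\log(1/\gamma_0). \tag{19}$$
Taking logarithms in (18), we obtain
$$\ell_{t'}-\ell_t+(t'-t)\log a\ge d\ell_t-b.$$
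By (19), $t'-t\le(\ell_{t'}-\ell_t)/\log(1/\gamma)$. Hence
$$\ell_{t'}-\ell_t\ge\beta(d\ell_t-b). \tag{20}$$

By (14), $\ell_t\ge t\log(1/\gamma)-C$, and by (19), $t'-t\ge(\ell_{t'}-\ell_t)/\log(1/\gamma_0)$. Thus (20) proves (ii) for $t_i\ge k^\sharp$. Enlarging $C$ covers $t_i<k^\sharp$.

Now increase $k^\sharp$ so that $\ell_t-b/d\ge1$ for $t\ge k^\sharp$. Inequality (20) can be written as
$$\ell_{t'}-b/d\ge(1+\beta d)(\ell_t-b/d).$$
If $\tau_0<\dots<\tau_J$ are the events in $[k^\sharp,k]$, it follows that
$$(1+\beta d)^J-1\le\ell_{\tau_J}-\ell_{\tau_0}\le k\log(1/\gamma_0).$$
At most $k^\sharp$ events precede $k^\sharp$, and each event causes at most $\nu+1$ transmissions. This proves (iii). ∎

The next corollary checks Assumption 1 directly on the DAR.

**Corollary 1.** *Suppose that there are a matrix $X>0$ and continuous matrix functions $\tilde K,\tilde L,\tilde Z$ such that $b_j^\top Xb_j\le1$ for all $j$ and, for all $x\in\mathcal D_x$,*
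$$\Psi(x)=\begin{bmatrix}-X&\ast&\ast\\ \Omega_1X+\Omega_3\tilde K&\operatorname{He}(\Omega_2\tilde Z+\Omega_3\tilde L)&\ast\\ A_1X+A_3\tilde K&A_2\tilde Z+A_3\tilde L&-X\end{bmatrix}<0. \tag{21}$$
*Then Assumption 1 holds with $V(x)=x^\top X^{-1}x$. In particular, under the condition of Casas et al. (2026, Theorem 1), the conclusions of Theorem 1 hold with their sets $\mathcal R_0$ and $\mathcal R$.*

**Proof.** The inequalities $b_j^\top Xb_j\le1$ give $\mathcal V\subset\mathcal D_x$. The matrix $M=\Omega_2\tilde Z+\Omega_3\tilde L$ is invertible because $\operatorname{He}(M)<0$. For $x\in\mathcal D_x$, define
$$\xi=X^{-1}x,\qquad\vartheta=-M^{-1}(\Omega_1X+\Omega_3\tilde K)\xi,\qquad\bar\kappa(x)=\tilde K\xi+\tilde L\vartheta.$$
By compactness, $|\bar\kappa(x)|\le C|x|$ and $\Psi\le-\epsilon I$ for some $\epsilon>0$.

The vector $\pi=\tilde Z\vartheta$ solves the algebraic equation in (2) for $u=\bar\kappa(x)$. Hence
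$$x_+:=F(x,\bar\kappa(x))=(A_1X+A_3\tilde K)\xi+(A_2\tilde Z+A_3\tilde L)\vartheta.$$
The quadratic form of $\Psi$ at $(\xi,\vartheta,X^{-1}x_+)$ equals $V(x_+)-V(x)$, which is therefore at most $-\epsilon|X^{-1}x|^2$. This gives (4).

For the last assertion, note that when $\tilde Z$ is constant, $\Psi$ is the principal submatrix formed by block rows and columns 1, 3 and 5 of their matrix $\Phi$. ∎

**Remark 2.** Parameterize $\tilde K,\tilde L,\tilde Z$ with the convex weights $\alpha_i(x)$ of a polytopic model of (2). Then $\Psi=\sum_{i,j}\alpha_i\alpha_j\Psi_{ij}$, and the finitely many LMIs $\Psi_{ij}+\Psi_{ji}<0$ imply (21). They contain no triggering weights, so $X$ can be optimized for the size of $\mathcal R_0$ alone without losing the logarithmic growth in (16). When $\tilde Z$ is invertible, $\bar\kappa$ is the gain-scheduled law $\tilde KX^{-1}x+\tilde L\tilde Z^{-1}\pi$ of Casas et al. (2026).

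A standard converse Lyapunov construction shows that Assumption 1 loses no region on which uniform exponential stabilization is possible.

**Corollary 2.** *Let $g(x)$ have full column rank on $\mathcal D_x$, and let $\mathcal K\subset\mathcal D_x$ be a neighborhood of the origin. The following statements are equivalent.*

*(a) There are $C>0$ and $\varrho\in(0,1)$ such that, from every $x_0\in\mathcal K$, some input sequence gives $x_k\in\mathcal D_x$ and $|x_k|^2\le C\varrho^k|x_0|^2$ for all $k$.*

*(b) Assumption 1 holds with $\mathcal K\subset\mathcal V$.*

*(c) Property (a) is achieved by a static law (3) and a causal ETM with $N(k)=O(\log k)$, uniformly on $\mathcal K$.*

**Proof.** Theorem 1 with $\eta_0=0$ shows that (b) implies (c), and (c) contains (a).

Assume (a). The rank condition gives $|u_k|\le C(|x_k|+|x_{k+1}|)$. Define
$$J(x_0)=\inf\ \sup_{k\ge0}\ \varrho^{-k}(|x_k|^2+|u_k|^2),$$
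where the infimum is over the input sequences that give $x_k\in\mathcal D_x$ for all $k\ge0$, and $\inf\emptyset=\infty$. Then $J(x)\le C_1|x|^2$ on $\mathcal K$, for some $C_1>0$.

When $J(x)$ is finite, a diagonal argument shows that the infimum is attained, because $\mathcal D_x$ is compact and $F$ is continuous. Let $\bar\kappa(x)$ be the first input of a minimizer. Then
$$|x|^2+|\bar\kappa(x)|^2\le J(x),\qquad J(F(x,\bar\kappa(x)))\le\varrho J(x).$$
Set $V=J/(C_1\max_{\mathcal D_x}|x|^2)$, so that $\mathcal K\subset\mathcal V\subset\mathcal D_x$. The quadratic upper bound in (4) holds on $\mathcal K$ by the bound on $J$. It holds on $\mathcal V\setminus\mathcal K$ because there $V\le1$ and $|x|$ is bounded away from zero. This proves (b). ∎

### 3.4 Optimality of the number of transmissions

Consider the plant with state $x=(v,s,y)\in[-\tfrac12,\tfrac12]^3$ given by
$$v_{k+1}=\frac{v_k}2,\qquad s_{k+1}=\frac{s_k}2,\qquad y_{k+1}=2y_k+\frac{v_ks_k}{1-s_k}+u_k. \tag{22}$$
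It has the DAR
$$A_1=\operatorname{diag}(\tfrac12,\tfrac12,2),\quad A_2=A_3=[0\ 0\ 1]^\top,\quad \Omega_1=[s\ 0\ 0],\quad \Omega_2=s-1,\quad \Omega_3=0.$$

Take $X=I/4$, $\tilde K=[0\ \ 0\ \ {-\tfrac12}]$, $\tilde Z=1$ and $\tilde L=-1$. The lower right $2\times2$ block of (21) is block diagonal and negative definite, and its Schur complement is at most $(-\frac14+\frac1{16}+\frac1{64})I<0$. Thus Theorem 1 applies, with $\bar\mu=1/4$ and $\nu=1$. The LMIs of Casas et al. (2026) also hold, with large weights $\tilde Q$.

**Theorem 2.** *Consider (22) under the ZOH (3). Suppose that $\kappa=p/q$ near the origin, where $p$ and $q$ are polynomials, $q(0)\neq0$, and $\deg p\le d$ with $d\ge1$. Suppose that there are $C_0>0$ and $\gamma\in(0,1)$ such that every sufficiently small $x_0$ admits a transmission schedule for which*
$$|x_k|\le C_0\gamma^k|x_0|,\qquad k\ge0. \tag{23}$$
*Let $D=d\log4/\log(1/\gamma)$. Then $D\ge2$. For almost every sufficiently small $x_0$ there is $C=C(x_0)$ such that every schedule satisfying (23), causal or not, is infinite and obeys*
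$$k_{j+1}\le Dk_j+C,\qquad N(k)\ge\frac{\log(1+k)}{\log D}-C. \tag{24}$$

**Proof.** Since $s_k=2^{-k}s_0$, (23) requires $\gamma\ge1/2$, so $D\ge2$. For small $x_0$, the trajectories that satisfy (23) remain in a small ball on which $\kappa=p/q$.

*Step 1: the stable manifold.* For $|s|<1$, let $H(s)=\sum_{i\ge1}H_is^i$, where
$$H_i=\frac1{2-2^{-i-1}}=\frac12\sum_{l\ge0}4^{-l}(2^{-l})^i. \tag{25}$$
Then $2H(s)-\frac12H(s/2)=s/(1-s)$. Consequently, $\zeta=y+vH(s)$ satisfies
$$\zeta_{k+1}=2\zeta_k+u_k. \tag{26}$$

*Step 2: $\partial_yp(0)\ne0$.* Taking $x_0=0$ in (23) gives $\kappa(0)=0$. If $\partial_yp(0)=0$, then $|\kappa(0,0,y)|\le|y|/2$ for small $y$. Start from $(0,0,y_0)$ with $y_0\ne0$ small. For $1\le\tau\le k_{j+1}-k_j$,
$$|y_{k_j+\tau}|=|2^\tau y_{k_j}+(2^\tau-1)u_{k_j}|\ge|y_{k_j}|.$$
Thus $|y_k|\ge|y_0|$ for all $k$, which contradicts (23).

*Step 3: the order of $p$ on the stable manifold.* Let $Q(v,s)=p(v,s,-vH(s))$. Then
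$$\partial_vQ(0,s)=\partial_vp(0,s,0)-H(s)\sum_{t=0}^{d-1}c_ts^t,$$
where the sum is $\partial_yp(0,s,0)$, so that $c_0\ne0$. We claim that one of the coefficients of $s^d,\dots,s^{2d-1}$ in this series is nonzero. The argument is the classical one for Padé approximants of Stieltjes series (Baker and Graves-Morris, 1996).

Put $\chi(\xi)=\sum_{t=0}^{d-1}c_t\xi^{d-1-t}$. The polynomial $\partial_vp(0,s,0)$ has degree below $d$. By (25), for $1\le i\le d$ the coefficient of $s^{d-1+i}$ is therefore
$$-\frac12\sum_{l\ge0}4^{-l}(2^{-l})^i\chi(2^{-l}).$$
Suppose that these $d$ numbers vanish. Since $\xi\chi(\xi)$ is a linear combination of $\xi,\dots,\xi^d$, we get $\sum_l8^{-l}\chi(2^{-l})^2=0$. Then $\chi$ has infinitely many zeros, which contradicts $c_0\ne0$ and proves the claim.

It follows that the lowest nonzero homogeneous part $Q_M$ of $Q$ has degree $M\le2d$. The zero set of a nonzero analytic function has measure zero. Hence, for almost every $(v_0,s_0)$, we have $Q_M(v_0,s_0)\ne0$ and $Q(v_k,s_k)\ne0$ for all $k$. Since $2^{kM}Q(v_k,s_k)\to Q_M(v_0,s_0)$, there is $\epsilon>0$ such that
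$$|Q(v_k,s_k)|\ge\epsilon\,4^{-dk},\qquad k\ge0.$$
Also, $|Q(v,s)|=|p(v,s,y-\zeta)|\le C(|\kappa(x)|+|\zeta|)$. At every transmission instant, therefore,
$$4^{-dk_j}\le C\big(|u_{k_j}|+|\zeta_{k_j}|\big). \tag{27}$$

*Step 4: the length of a hold.* Let $k_j\le k<k_{j+1}$. By (26),
$$u_{k_j}=\zeta_{k+1}-2\zeta_k,\qquad\zeta_{k_j}+u_{k_j}=2^{k_j-k}(\zeta_k+u_{k_j}).$$
With (23), this gives $|u_{k_j}|+|\zeta_{k_j}|\le C\gamma^k$. Comparison with (27) yields $k\le Dk_j+C$. Hence $k_{j+1}$ is finite and satisfies the first inequality in (24).

Iterating that inequality gives $k_j\le CD^j$. The second inequality follows from $1+k\le k_{N(k)}$. ∎

**Remark 3.** For (22), the design of Theorem 1 with $\eta_0=0$ satisfies the hypotheses of Theorem 2, and $\gamma$ and $\beta$ do not depend on $d$. At a fixed rate $\gamma\in(1/2,1)$, the best possible coefficient of $\log k$ in $N(k)$ thus lies between
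$$\frac1{\log D}\qquad\text{and}\qquad\frac2{\log(1+\beta d)}.$$
Both are of order $1/\log d$, and their ratio tends to $2$ as $d\to\infty$. If transmissions come in bursts of bounded length, the starting times also satisfy $t_{i+1}\le Dt_i+C$. The lower bound then holds for the number of events, so the coefficient in the bound (16) on $N_e$ is asymptotically exact for this plant as $d\to\infty$.

**Remark 4.** Rationality cannot be dropped from Theorem 2. The transcendental law $u=-2\zeta$ gives $\zeta_1=0$, and a second transmission sets the input to zero for all later times.

## 4. Numerical example

Consider the example of Casas et al. (2026), with $\mathcal D_x=[-2,2]^2$. In this section, subscripts denote components:
$$x_1^+=x_1+0.1x_2,\qquad x_2^+=0.1x_1+1.2x_2+0.1(\varphi(x)+u),\qquad\varphi(x)=x_1^3+8x_2^3.$$

Let $\xi=x_1+0.1x_2$ and $\mathcal H=\{x\in\mathcal D_x:|\xi|\le2\}$. From $\mathcal D_x\setminus\mathcal H$, the state leaves $\mathcal D_x$ in one step under every input. The law $\bar\kappa(x)=-11x_1-13x_2-\varphi(x)$ gives $x^+=(\xi,-\xi)$ and $\xi^+=0.9\xi$, so it leaves $\mathcal H$ invariant. Define
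$$V(x)=(\xi^2+0.04|x|^2)/5\ \text{ on }\mathcal H,\qquad V(x)=\infty\ \text{ elsewhere}.$$
Then $\mathcal V=\mathcal H$ and $V(x^+)=0.89\,\xi^2/5\le0.89\,V(x)$, so Assumption 1 holds.

For $\eta_0=0$, the certified region is thus the hexagon $\mathcal H$, which is the largest possible and has area $15.6$. Every ellipse allowed by $b_j^\top Xb_j\le1$ has area at most $4\pi<12.6$.

Take $\mu=0.98$, $\lambda=0.1$, $\theta\ge10/9$ and $d=2$. With $r=\sqrt2-1$, $s=x_1-rx_2$ and $z=rx_1+x_2$, the plant becomes
$$s^+=A_ss-0.1r(\varphi+u),\qquad z^+=A_uz+0.1(\varphi+u),$$
where $A_s=1.1-0.1\sqrt2$ and $A_u=1.1+0.1\sqrt2$. Hence $\nu=1$. There are no quadratic terms, so Lemma 2 gives $h=0$ and the linear law
$$\kappa_2(x)=-(11+\sqrt2)z.$$

Let $V_*=s^2+16z^2$ and $\sigma=\sqrt{V_*(x)}$. The Cauchy–Schwarz inequality gives $|A_ss+rA_uz|\le0.968\sigma$, $|x_1|\le0.859\sigma$ and $|x_2|\le0.413\sigma$. Hence $|\varphi|\le1.2\sigma^3$ and
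$$\sqrt{V_*(G(x))}\le0.968\sigma+0.49\sigma^3\le\sqrt{0.98}\,\sigma\qquad\text{for }\sigma^2\le0.04.$$
Moreover, $|x|^2\le V_*$ everywhere and $V\le|x|^2$ on $\mathcal H$. Thus (8) and (9) hold with $c=0.04$.

With $a=1.25$ we have $\beta>0.043$. Theorem 1 gives exponential convergence from all of $\mathcal H$, with
$$N(k)\le25\log(1+k)+C.$$
This bound describes the long-run growth. It does not assert fewer transmissions over the 100-step horizon simulated by Casas et al. (2026).

## 5. Conclusion

Any exponential Lyapunov certificate for a discrete-time rational plant, in the sense of Assumption 1, yields a dynamic ETC scheme with the same region and logarithmically many transmissions. This covers every design certified by the condition of Casas et al. (2026). The scheme needs one switch of the control law and short bursts of transmissions near the origin. Among exponentially stabilizing static laws that are rational near the origin, the dependence on time and on the degree is of optimal order in the worst case.

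The counts were proved for an exact model without disturbances. Closing the factor of two in Remark 3 remains open.
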